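\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,graphicx,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\left\|#1\right\|_{L^2}}
\newcommand{\round}{\mathrm{round}}
\allowdisplaybreaks

\begin{document}
\title{Compression and Frobenius-Norm Similarity: Uplink Cost Sublinear in $\delta/\mu$ for Strongly Monotone Variational Inequalities in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Compression and Frobenius-Norm Similarity}
\institute{}
\maketitle

\begin{abstract}
Consider a $\mu$-strongly monotone variational inequality in $\R^d$ shared by $M$ devices, whose operators differ from the server's operator by $\delta$-Lipschitz maps. The best known methods upload about $d(1+\chi)$ numbers per device to halve the error, where $\chi=\delta/(\sqrt M\mu)$. This is optimal for methods based on random sparsification. We show that the exponent of $\chi$ drops in high dimension if the Jacobians of the differences have Frobenius norm at most $\delta_F$. For linear models such a bound holds with $\delta_F$ independent of $d$. After one initial message, our method uploads in expectation
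$\tilde O\big(d(1+\chi^{2/3})+\delta_F^2/(M\mu^2)+\delta/\mu\big)$
bits per device to halve the error. If these Jacobians are also $\delta_2$-Lipschitz, then $\chi^{2/3}$ can be replaced by $\big((\delta+\delta_2R_0)/(\sqrt M\mu)\big)^{1/2}$, where $R_0$ bounds the initial distance to the solution. For affine differences this equals $\sqrt\chi$. The common part of the operators may be nonlinear, and any convex constraint or regularizer is allowed. Broadcasts and local computation are not counted.
\end{abstract}

\section{Introduction}

Variational inequalities (VIs) describe constrained minimization, saddle point problems and equilibria in one language. When the operator of a VI is built from data kept on many devices, the uploads from the devices to the server are often the main cost of solving it.

Beznosikov and Gasnikov \cite{BG} observed that two ways of reducing this cost, compression and data similarity, reinforce each other. Their method, \texttt{Optimistic MASHA}, uses permutation compressors \cite{PermK}, and similarity enters its complexity through
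\[
\chi=\frac{\delta}{\sqrt M\mu}.
\]
The \texttt{Three Pillars Algorithm} \cite{3P} lets the server work with its own data and needs $O(1+\chi)$ full vectors per device to halve the error. The same paper proves matching lower bounds for methods with partial participation or random sparsifiers. For minimization, acceleration turns $\chi$ into $\sqrt\chi$ \cite{OLGA}. No such acceleration is available for VIs, so the linear dependence on $\chi$ looks final.

These results describe similarity by one number, the largest singular value of a difference of Jacobians. In linear models, which are the standard justification of the similarity assumption \cite{SPAG}, much more is true: the sum of the singular values is bounded independently of the dimension. We ask whether this changes the amount of information that has to be sent.

\paragraph{}\hspace{-0.2cm}\textbf{Our contribution and related works.}
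We show that it changes the exponent. If the differences of the Jacobians are bounded in the Frobenius norm, the part of the cost that grows with $d$ falls from $d\chi$ to $d\chi^{2/3}$. If the differences are affine it falls to $d\sqrt\chi$, and a square-root bound also holds for differences with Lipschitz Jacobians. The price is an additive term that does not involve $d$. See Table~\ref{tab}.

\begin{table}
\centering
\caption{Upload per device needed to halve the error, divided by $d$, up to constants and logarithms. Earlier results count real numbers and ours count bits. \emph{Notation:} $L$ = Lipschitz constant, $\chi=\frac{\delta}{\sqrt M\mu}$, $\chi_2=\frac{\delta+\delta_2R_0}{\sqrt M\mu}$, $A=\frac{\delta_F^2}{M\mu^2}+\frac\delta\mu$. \texttt{SMMDS}, \texttt{Three Pillars} and Algorithm~\ref{alg} solve subproblems on the server.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\resizebox{\linewidth}{!}{
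\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Method}&\textbf{Reference}&\textbf{Technique}&\textbf{Amount of information}&\textbf{Extra assumptions}\\\hline
\texttt{SMMDS}&\cite{SMMDS}&similarity&$1+\frac\delta\mu$&\\\hline
\texttt{MASHA}&\cite{MASHA}&compression&$1+\frac{L}{\sqrt M\mu}$&\\\hline
\texttt{Optimistic MASHA}&\cite{BG}&both&$1+\frac{L}{M\mu}+\chi$&\\\hline
\texttt{Three Pillars}&\cite{3P}&both&$1+\chi$&\\\hline
Algorithm~\ref{alg}&This work&both&$1+\chi^{2/3}+A/d$&\ref{as:frob}\\\hline
Algorithm~\ref{alg}&This work&both&$1+\chi_2^{1/2}+A/d$&\ref{as:frob}, \ref{as:smooth}\\\hline
\end{tabular}}
\end{table}

The closest earlier results are \cite{BG,3P}. For minimax problems, \cite{SVOGS} obtains the same dependence on $\chi$ with a near-optimal number of rounds. Quasi-Newton methods for distributed VIs are studied in \cite{QN}. Spectral information beyond the largest eigenvalue has been used for compression in minimization, through smoothness matrices \cite{SHR} and through the trace of the Hessian \cite{CORE}. Those works restrict the spectrum of the objective itself. We restrict only the differences between operators, which need not be gradients or even monotone.

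Our method is assembled from known parts. These are Halpern's iteration \cite{Halpern}, negative momentum \cite{Katyusha,AM,BG}, subproblems built from a local operator \cite{DANE,SMMDS}, and compression of differences \cite{DIANA} and of prediction errors \cite{Pred}. We also use compressors whose error is exactly Gaussian \cite{HJMR,LEG,Exact}. The new step is to forecast the \emph{expectation} of a local operator along the run. We prove that this expectation moves much more smoothly than the iterates do, and that the actual value stays close to it.

\section{Problem setup and assumptions}

\subsection{Variational inequality}

The task is to find $z^*\in\R^d$ such that
\begin{equation}\label{eq:VI}
\langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\quad\forall z\in\R^d,\qquad F=\frac1M\sum_{m=1}^MF_m .
\end{equation}
Here $g$ is proper, convex and lower semicontinuous, and device $m$ can evaluate $F_m:\R^d\to\R^d$. The server knows $g$ and a \emph{reference operator} $F_0$. We write
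\[
D_m=F_m-F_0,\qquad D=F-F_0=\frac1M\sum_{m=1}^MD_m .
\]
In the setting of \cite{SMMDS,3P} the server is the first device and $F_0=F_1$. A server without data can take $F_0=0$.

In one round the server broadcasts a point $u$ and the value $F_0(u)$, and each device replies with a string of bits. As in \cite{BG,3P}, only the replies are counted. Each device shares random numbers with the server. Local computation is free. In particular, the server can evaluate the resolvent of $F_0+\partial g$. We are given a point $z_{(0)}$ and a number $R_0>0$ with $\|z_{(0)}-z^*\|\le R_0$.

\subsection{Examples}

\textbf{Example 1 [Generalized linear models].} Let $F_m$ be the gradient of $\frac1b\sum_{i=1}^b\phi_{m,i}(a_{m,i}^\top z)$, where $b$ is the local data size. Let $g$ be a penalty or the indicator of a convex set. Each data point contributes a Jacobian of rank at most one.

\textbf{Example 2 [Saddle point problems with linear features].} Let $z=(x,y)$, $f_m(x,y)=\frac1b\sum_{i=1}^b\phi_{m,i}(a_{m,i}^\top x,\tilde a_{m,i}^\top y)$ and $F_m=[\nabla_xf_m,-\nabla_yf_m]$. This includes bilinear games whose matrix is a sample cross-covariance, over arbitrary closed convex sets. Each data point contributes a Jacobian of rank at most two.

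In both examples one may add the same operator to every $F_m$, for instance a ridge term that provides strong monotonicity.

\subsection{Assumptions}

\begin{assumption}[Strong monotonicity]\label{as:mon}
The operator $F$ is continuous, and $\langle F(u)-F(u'),u-u'\rangle\ge\mu\|u-u'\|^2$ for all $u,u'$, where $\mu>0$.
\end{assumption}
Then \eqref{eq:VI} has a unique solution. We need no Lipschitz constant of $F$ and no monotonicity of the individual $F_m$.

\begin{assumption}[$\delta$-relatedness]\label{as:delta}
Every $D_m$ is $\delta$-Lipschitz.
\end{assumption}
For $F_0=F_1$ this is the assumption of \cite{BG}, up to a factor of two in $\delta$. It implies that the Jacobian $\nabla D_m$ exists almost everywhere.

\begin{assumption}[Frobenius relatedness]\label{as:frob}
For every $m$, $\|\nabla D_m(u)\|_F\le\delta_F$ for almost all $u$.
\end{assumption}
Under this assumption $D_m$ is $\delta_F$-Lipschitz, so we may and do take $\delta\le\delta_F$. The value $\delta_F=\sqrt d\,\delta$ is always valid, but our results are useful only when $\delta_F$ is much smaller.

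This is the case in Examples 1 and 2 when $d$ is large. Suppose that $F_0=F_1$, and that the operator of each data point is $L$-Lipschitz with a Jacobian of rank at most $r$. The singular values of $\nabla D_m$ then sum to at most $2rL$, and none exceeds $\delta$. Hence Assumption~\ref{as:frob} follows from Assumption~\ref{as:delta}, with
\begin{equation}\label{eq:lin}
\delta_F^2\le 2rL\delta .
\end{equation}

The last assumption is optional. It is used only for the exponent $1/2$.

\begin{assumption}[Smooth differences]\label{as:smooth}
Every $D_m$ is differentiable, and $\|\nabla D_m(u)-\nabla D_m(u')\|\le\delta_2\|u-u'\|$ in the operator norm for all $u,u'$.
\end{assumption}
Affine differences have $\delta_2=0$. We put
\[
\chi=\frac{\delta}{\sqrt M\mu},\qquad\chi_2=\frac{\delta+\delta_2R_0}{\sqrt M\mu},
\]
with $\chi_2=\infty$ when Assumption~\ref{as:smooth} is not made.

\section{Main part}

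The method uses two compressors.

\begin{definition}[Compressors]\label{def:comp}
The \emph{Gaussian compressor} $Q_\sigma$ maps $u\in\R^d$ to a random vector with law $\mathcal N(u,\sigma^2I)$. The \emph{rounding compressor} $\round_\epsilon$ maps $u$ to a nearest point of $(\epsilon/\sqrt d)\,\mathbb Z^d$, so that $\|\round_\epsilon(u)-u\|\le\epsilon$.
\end{definition}

\begin{lemma}[see \cite{LEG}]\label{lem:code}
With shared randomness, $Q_\sigma(u)$ can be delivered in $O(1+\|u\|^2/\sigma^2)$ bits in expectation. The vector $\round_\epsilon(u)$ can be delivered in $O(d\log(2+\|u\|/\epsilon))$ bits.
\end{lemma}
\begin{proof}
We use the Poisson functional representation \cite[proof of Theorem 1]{LEG}. Let $\mathsf P\ll\mathsf P_0$ be probability measures. Given a sequence of independent samples from $\mathsf P_0$, one can choose a random index $i$ so that the $i$-th sample has law $\mathsf P$ and $\E\log_2 i\le \mathrm{KL}(\mathsf P\|\mathsf P_0)/\ln2+2$. Take $\mathsf P=\mathcal N(u,\sigma^2I)$ and $\mathsf P_0=\mathcal N(0,\sigma^2I)$. The divergence is $\|u\|^2/(2\sigma^2)$. The sequence is shared, and the Elias gamma code of $i$ has at most $2\log_2i+1$ bits.

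For the second claim, send the $d$ integer coordinates with the same code and a sign bit. Their mean absolute value is at most $1+\|u\|/\epsilon$, and the logarithm is concave. \qed
\end{proof}

Every call of $Q_\sigma$ uses fresh randomness. The compression errors are therefore independent Gaussian vectors, whatever the inputs are.

The method runs in epochs of $K$ iterations and has a parameter $P$. Both are powers of two. Some iterations are \emph{checkpoints}, at which device $m$ uploads an accurate value $h_m^k\approx D_m(z^k)$. Between checkpoints, the device and the server compute the same forecast $p_m^k$ of $D_m(z^k)$.

Every $k<2P$ is a checkpoint, and for these $k$ we put $p_m^k=h_m^k$. If $k\in[n,2n)$, where $n\ge2P$ is a power of two, put $H=n/P$. The checkpoints in this block are the multiples of $H$. Let $a\le k$ be the latest checkpoint. Then $a-H$ is a checkpoint too, and we put
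\begin{equation}\label{eq:forecast}
p_m^k=h_m^a+\frac{k-a}{H}\big(h_m^a-h_m^{a-H}\big).
\end{equation}
An epoch has $O(P\log K)$ checkpoints.

\begin{algorithm}[h]
\caption{Proximal method with forecasts and Gaussian compression}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $K$, $P$, number of epochs $S$; $\eta=\frac{100}{\mu K}$, $\tau=\frac PK$, $\beta_k=\frac2{k+2}$, $T=\log_2(8K^2)$, $J_0=(I+\eta(F_0+\partial g))^{-1}$
\State \textbf{Initialization:} $z_{(0)}$; $h_m=0$ for all $m$
\For{$s=0,\dots,S-1$}
\State $R=2^{-s}R_0$, \ $\sigma_j^2=4^{-j}\frac{MR^2}{2dK\eta^2}$ for $0\le j<T$, \ $z^0=w^0=z_{(s)}$
\For{$k=0,\dots,K-1$}
\State $c^k=\beta_kz^0+(1-\beta_k)[(1-\tau)z^k+\tau w^k]$
\State $w^{k+1}=\beta_kz^0+(1-\beta_k)[\tau z^k+(1-\tau)w^k]$
\State Server broadcasts $u_0=z^k$ and $F_0(u_0)$
\If{$k$ is a checkpoint}
\State Device $m$ sends $\round_{\mu R}(D_m(z^k)-h_m)$\label{ln:check}
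\State Both sides add this vector to $h_m$ and store $h_m^k=h_m$
\EndIf
\State Device $m$ sends $\zeta_m=Q_{\sigma_0}(D_m(z^k)-p_m^k)$\label{ln:main}
\State $G_0=\frac1M\sum_m(p_m^k+\zeta_m)$, \ $u_1=J_0(c^k-\eta G_0)$
\For{$j=1,\dots,T-1$}
\State Server broadcasts $u_j$ and $F_0(u_j)$
\State Device $m$ sends $\zeta_m=Q_{\sigma_j}(D_m(u_j)-D_m(u_{j-1}))$\label{ln:inner}
\State $G_j=G_{j-1}+\frac1M\sum_m\zeta_m$, \ $u_{j+1}=J_0(c^k-\eta G_j)$
\EndFor
\State $z^{k+1}=u_T$
\EndFor
\State $z_{(s+1)}=$ projection of $\frac2K\sum_{k=K/2+1}^Kz^k$ onto $\{z:\|z-z_{(0)}\|\le R_0\}$
\EndFor
\end{algorithmic}
\end{algorithm}

We first describe the idea informally. The loop over $j$ computes the resolvent of $F+\partial g$ at $c^k$ plus Gaussian noise, to high accuracy. If the forecast error is of size $\mathcal E$, an epoch costs about $d\,(P+\mathcal E^2/(M\mu^2R^2))$ bits.

The noise moves the iterate by about $R/\sqrt P$ between checkpoints. Lipschitz continuity alone therefore gives $\mathcal E\approx\delta R/\sqrt P$, and the best $P$ gives the known cost $d\chi$. Three facts improve this estimate.
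\begin{itemize}
\item The noise is isotropic and every step is nonexpansive. By the Gaussian Poincar\'e inequality, $D_m(z^k)$ is typically within $\delta_FR/\sqrt d$ of its expectation.
\item Because of Halpern's term $\beta_kz^0$, the \emph{law} of $z^k$ moves by only about $R/P$ between checkpoints. This gives the cost $d(P+\chi^2/P^2)$.
\item Negative momentum makes the law move at a nearly constant velocity. The linear forecast then gains another factor $\sqrt P$, which gives $d(P+\chi_2^2/P^3)$.
\end{itemize}

\begin{theorem}\label{th:main}
Consider problem \eqref{eq:VI} under Assumptions~\ref{as:mon}, \ref{as:delta} and \ref{as:frob}, and optionally Assumption~\ref{as:smooth}. Let $P\ge2$ and $K\ge\max\{2P,\,500(1+\delta/\mu)\}$ be powers of two. Then Algorithm~\ref{alg} makes $O(SK\log K)$ rounds and guarantees
\[
\E\|z_{(S)}-z^*\|^2\le4^{-S}R_0^2 .
\]
The first message of device $m$ has $O\big(d\log(2+\|D_m(z_{(0)})\|/(\mu R_0))\big)$ bits. The expected total number of bits in all its other messages is
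\[
O\left(\left[d\left(P+\min\left\{\frac{\chi^2}{P^2},\frac{\chi_2^2}{P^3}\right\}+\frac{\chi^2}K\right)+\frac{\delta_F^2}{M\mu^2}+K\right]S\log^2K\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app}. It remains to balance the terms. Below, $\tilde O$ hides only powers of $\log(2+\delta/\mu)$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:main}, let $0<\varepsilon\le R_0^2/4$. With suitable $P$, $K$ and $S$, Algorithm~\ref{alg} reaches $\E\|z_{(S)}-z^*\|^2\le\varepsilon$ in $\tilde O\big((1+\frac\delta\mu+\chi^{3/2})\log\frac{R_0^2}\varepsilon\big)$ rounds. After its first message, each device uploads in expectation
\[
\tilde O\left(\left[d\Big(1+\min\big\{\chi^{2/3},\chi_2^{1/2}\big\}\Big)+\frac{\delta_F^2}{M\mu^2}+\frac\delta\mu\right]\log\frac{R_0^2}\varepsilon\right)\ \text{bits.}
\]
\end{corollary}
\begin{proof}
Put $\Lambda=1+\min\{\chi^{2/3},\chi_2^{1/2}\}$ and $S=\lceil\log_4(R_0^2/\varepsilon)\rceil$. Let $P$ and $K$ be the smallest powers of two with $P\ge2\Lambda$ and $K\ge\max\{2P,500(1+\delta/\mu),\chi^2/\Lambda\}$. The coefficient of $d$ in Theorem~\ref{th:main} is then $O(\Lambda)$. Since $\sqrt\chi\le\Lambda\le2+\delta/\mu$, we have $K=O(1+\delta/\mu+\chi^{3/2})$. Finally, $\chi^{3/2}\le1+\chi^2\le1+\delta_F^2/(M\mu^2)$. \qed
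\end{proof}

\textbf{Discussion of the results in terms of compression.} Up to logarithms, Corollary~\ref{cor} improves on the cost $d(1+\chi)$ of \cite{3P} when
\[
\chi\gg1\qquad\text{and}\qquad d\gg\chi\,\frac{\delta_F^2}{\delta^2}+\sqrt M .
\]
As $d$ grows with the other parameters fixed, the gain reaches $\chi^{1/3}$ in general and $\chi^{1/2}$ for affine differences. This does not contradict the lower bounds of \cite{3P}, which do not cover the Gaussian compressor. If $M\ge(\delta/\mu)^{2/3}$, an epoch takes $\tilde O(1+\delta/\mu)$ rounds, as for the uncompressed method of \cite{SMMDS}. For a server without data, $\delta$ is the Lipschitz constant of the $F_m$, and the same comparison applies to \texttt{MASHA}.

\textbf{Discussion of the results in terms of data similarity.} Take the regime $\delta\sim L/\sqrt b$ considered in \cite{BG}, and a strongly monotone problem from Example 1 or 2 with quadratic $\phi_{m,i}$ and any $g$. The methods of \cite{BG} and \cite{3P} halve the error with
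\[
1+\Big[\frac1M+\frac1{\sqrt{Mb}}\Big]\frac L\mu\qquad\text{and}\qquad1+\frac1{\sqrt{Mb}}\cdot\frac L\mu
\]
vectors per device. By \eqref{eq:lin}, our bound divided by $d$ is, up to logarithms,
\[
1+\frac1{(Mb)^{1/4}}\sqrt{\frac L\mu}+\frac1{d\sqrt b}\Big[\frac{L^2}{M\mu^2}+\frac L\mu\Big].
\]
The first two terms are what \cite{OLGA} obtains for minimization by acceleration. On the other hand, our bound gives no improvement when $\delta_F^2\approx d\delta^2$. This happens for the dense Gaussian perturbations in the experiments of \cite{BG}.

\section{Conclusion}

Under Frobenius-norm similarity and in high dimension, the uplink cost of a distributed strongly monotone VI grows sublinearly in $\delta/(\sqrt M\mu)$. The exponent is at most $2/3$ in general, and at most $1/2$ for affine differences. The exponent $1/2$ extends to smooth differences with $\delta+\delta_2R_0$ in place of $\delta$.

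We prove upper bounds only, and we do not know whether these exponents or the additive term are optimal. We also do not bound the running time of the encoder in Lemma~\ref{lem:code}, and we report no experiments.

\begin{thebibliography}{99}
\bibitem{AM} Alacaoglu, A., Malitsky, Y.: Stochastic variance reduction for variational inequality methods. COLT (2022)
\bibitem{Katyusha} Allen-Zhu, Z.: Katyusha: the first direct acceleration of stochastic gradient methods. STOC (2017)
\bibitem{BC} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
\bibitem{BG} Beznosikov, A., Gasnikov, A.: Compression and data similarity: combination of two techniques for communication-efficient solving of distributed variational inequalities. arXiv:2206.09446 (2022)
\bibitem{MASHA} Beznosikov, A., Richt\'arik, P., Diskin, M., Ryabinin, M., Gasnikov, A.: Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. arXiv:2110.03313 (2021)
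\bibitem{SMMDS} Beznosikov, A., Scutari, G., Rogozin, A., Gasnikov, A.: Distributed saddle-point problems under data similarity. NeurIPS (2021)
\bibitem{3P} Beznosikov, A., Tak\'a\v c, M., Gasnikov, A.: Similarity, compression and local steps: three pillars of efficient communications for distributed variational inequalities. arXiv:2302.07615 (2023)
\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
\bibitem{OLGA} Bylinkin, D., Beznosikov, A.: Accelerated methods with compressed communications for distributed optimization problems under data similarity. arXiv:2412.16414 (2024)
\bibitem{Halpern} Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. \textbf{73} (1967)
\bibitem{HJMR} Harsha, P., Jain, R., McAllester, D., Radhakrishnan, J.: The communication complexity of correlation. IEEE Trans. Inf. Theory \textbf{56} (2010)
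\bibitem{Exact} Hegazy, M., Leluc, R., Li, C.T., Dieuleveut, A.: Compression with exact error distribution for federated learning. AISTATS (2024)
\bibitem{SPAG} Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., Massouli\'e, L.: Statistically preconditioned accelerated gradient method for distributed optimization. arXiv:2002.10726 (2020)
\bibitem{LEG} Li, C.T., El Gamal, A.: Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory \textbf{64} (2018)
\bibitem{DIANA} Mishchenko, K., Gorbunov, E., Tak\'a\v c, M., Richt\'arik, P.: Distributed learning with compressed gradient differences. arXiv:1901.09269 (2019)
\bibitem{QN} Obzherin, E.R., Mozhaev, R.M., Gasnikov, A.V., Tak\'a\v c, M., Agafonov, A.D., Kamzolov, D.I.: Certified residual quasi-Newton methods for distributed variational inequalities. arXiv:2609.22481 (2026)
\bibitem{SS} Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. \textbf{27} (2017)
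\bibitem{SHR} Safaryan, M., Hanzely, F., Richt\'arik, P.: Smoothness matrices beat smoothness constants: better communication compression techniques for distributed optimization. NeurIPS (2021)
\bibitem{DANE} Shamir, O., Srebro, N., Zhang, T.: Communication-efficient distributed optimization using an approximate Newton-type method. ICML (2014)
\bibitem{PermK} Szlendak, R., Tyurin, A., Richt\'arik, P.: Permutation compressors for provably faster distributed nonconvex optimization. ICLR (2022)
\bibitem{Pred} Yue, K., Jin, R., Wong, C.W., Dai, H.: Communication-efficient federated learning via predictive coding. IEEE J. Sel. Top. Signal Process. \textbf{16} (2022)
\bibitem{CORE} Yue, P., et al.: CORE: common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307 (2023)
\bibitem{SVOGS} Zhou, Q., Ye, H., Luo, L.: Near-optimal distributed minimax optimization under the second-order similarity. NeurIPS (2024)
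\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app}

Until the final proof we fix one epoch and condition on everything before it, so that $z^0$ is deterministic. We write $\rms{U}=(\E\|U\|^2)^{1/2}$, and $C$ denotes absolute constants. Put
\[
\rho^2=\|z^0-z^*\|^2+R^2,\qquad\nu=R/\sqrt K .
\]
Both $z^0$ and $z^*$ lie within $R_0$ of $z_{(0)}$, so $\rho\le3R_0$.

The operators $F+\partial g$ and $F_0+\delta I+\partial g$ are maximal monotone, since each is the sum of $\partial g$ and a continuous monotone operator on $\R^d$ \cite{BC}. Hence $J=(I+\eta(F+\partial g))^{-1}$ is defined everywhere and nonexpansive. Since $\eta\delta\le1/5$, the map $J_0$ is also defined everywhere, and it is Lipschitz with constant $1/(1-\eta\delta)\le5/4$.

By Definition~\ref{def:comp}, at iteration $k$ we have
\begin{equation}\label{eq:inner}
u_{j+1}=J_0\big(c^k+\xi_0^k+\dots+\xi_j^k-\eta D(u_j)\big),\qquad0\le j<T .
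\end{equation}
Here the $\xi_j^k\sim\mathcal N(0,\frac{\eta^2\sigma_j^2}MI)$ are independent, and $\E\|\xi_j^k\|^2=4^{-j}\nu^2/2$. The sums $\xi^k=\sum_{j<T}\xi_j^k$ are therefore i.i.d.\ centered isotropic Gaussian vectors with $\E\|\xi^k\|^2\le\nu^2$.

We first study the \emph{ideal sequence} $X^k=(x^k,v^k)$, in which the loop over $j$ is replaced by $J$. Let $W(x,v)=((1-\tau)x+\tau v,\ \tau x+(1-\tau)v)$ and $X^0=(z^0,z^0)$. Define
\begin{equation}\label{eq:ideal}
(\bar c^k,v^{k+1})=\beta_kX^0+(1-\beta_k)WX^k,\qquad x^{k+1}=J(\bar c^k+\xi^k).
\end{equation}
The linear map $W$ fixes every pair $(x,x)$. Since $\tau\le1/2$,
\begin{equation}\label{eq:W}
\|W(x,v)\|^2=\|(x,v)\|^2-2\tau(1-\tau)\|x-v\|^2\le\|(x,v)\|^2-\tau\|x-v\|^2 .
\end{equation}
In particular, $X^{k+1}$ is a nonexpansive function of $X^k$ for fixed $\xi^k$, and of $\xi^k$ for fixed $X^k$. We put $\pi_k=\rms{x^k-v^k}$.

\begin{lemma}\label{lem:lyap}
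The ideal sequence has the following properties.
\begin{enumerate}
\item[(a)] $\rms{X^k-X^l}\le3\rho$ for $0\le k,l\le K$.
\item[(b)] $\frac2K\sum_{k=K/2+1}^K\E\|x^k-z^*\|^2\le\rho^2/16$.
\item[(c)] $\tau\sum_{k=n/2}^{2n-1}\pi_k^2\le C\rho^2$ for even $n$ with $4\le n\le K/2$.
\item[(d)] $\sum_{k<K}\E\|x^{k+1}-x^k\|^2\le C\rho^2\log K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any $u$ we have $(u-J(u))/\eta\in(F+\partial g)(J(u))$. Also $0\in(F+\partial g)(z^*)$. Strong monotonicity gives
\[
\|u-z^*\|^2\ge(1+2\eta\mu)\|J(u)-z^*\|^2+\|u-J(u)\|^2 .
\]
Apply this with $u=\bar c^k+\xi^k$, and note that $\xi^k$ is centered and independent of $X^k$. Let $\Psi^k=\E\|X^k-(z^*,z^*)\|^2$. Convexity of the squared norm and \eqref{eq:W} give
\begin{equation}\label{eq:lyap}
\Psi^{k+1}+N_k\le(1-\beta_k)\Psi^k+\beta_k\Psi^0+\nu^2,
\end{equation}
where
\[
N_k=2\eta\mu\,\E\|x^{k+1}-z^*\|^2+\E\|x^{k+1}-\bar c^k-\xi^k\|^2+(1-\beta_k)\tau\pi_k^2 .
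\]
By induction, $\Psi^k\le\Psi^0+k\nu^2\le2\rho^2$ for $k\le K$. This proves (a).

Summing \eqref{eq:lyap}, we obtain for $0\le k_1<k_2\le K$
\begin{equation}\label{eq:sum}
\sum_{k=k_1}^{k_2-1}N_k\le3\rho^2+2\rho^2\sum_{k=k_1}^{k_2-1}\beta_k\le\rho^2\Big(3+4\ln\frac{k_2+1}{k_1+1}\Big).
\end{equation}
For $(k_1,k_2)=(K/2,K)$ the right side is at most $6\rho^2$. Since $\eta\mu K=100$, this gives (b). The choice $(k_1,k_2)=(n/2,2n)$ gives (c), because $1-\beta_k\ge1/2$ for $k\ge2$.

For (d), write
\[
x^{k+1}-x^k=(x^{k+1}-\bar c^k-\xi^k)-(1-\beta_k)\tau(x^k-v^k)+\xi^k+\beta_k(z^0-x^k).
\]
Thus $\E\|x^{k+1}-x^k\|^2\le4(N_k+\nu^2+9\rho^2\beta_k^2)$. Now use \eqref{eq:sum} with $(k_1,k_2)=(0,K)$. \qed
\end{proof}

Fix a device $m$ and put $Y_k=\E D_m(x^k)$. The next lemma is the only place where Assumption~\ref{as:frob} is used.

\begin{lemma}\label{lem:var}
For $k\le K$ we have $\E\|D_m(x^k)-Y_k\|^2\le\delta_F^2R^2/d$.
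\end{lemma}
\begin{proof}
The Gaussian Poincar\'e inequality \cite{BLM} states that $\mathrm{Var}\,\varphi(\xi)\le\sigma^2\,\E\|\nabla\varphi(\xi)\|^2$ for a Lipschitz function $\varphi$ and $\xi\sim\mathcal N(0,\sigma^2I)$.

Suppose first that $D_m$ is continuously differentiable. The point $x^k$ is a nonexpansive function of each of $\xi^0,\dots,\xi^{k-1}$ separately. It is therefore differentiable almost everywhere, and $\partial x^k/\partial\xi^t$ has operator norm at most one. Applying the inequality to each coordinate of $D_m(x^k)$ and summing, we get
\[
\E\|D_m(x^k)-Y_k\|^2\le\frac{\nu^2}d\sum_{t<k}\E\Big\|\nabla D_m(x^k)\frac{\partial x^k}{\partial\xi^t}\Big\|_F^2\le\frac{K\nu^2\delta_F^2}d=\frac{\delta_F^2R^2}d .
\]
In general, keep the same $x^k$ and apply this bound to mollifications of $D_m$. Their Jacobians have Frobenius norm at most $\delta_F$ everywhere, and they converge to $D_m$ uniformly. \qed
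\end{proof}

To compare the laws of $X^k$ and $X^{k+1}$ we shift the noise. Let $\xi^{-1}$ be an independent copy of $\xi^0$. Let $\tilde X^k$ be the sequence \eqref{eq:ideal} started at $X^0$ and driven by $\xi^{-1},\xi^0,\xi^1,\dots$. Then $\tilde X^{k+1}$ has the same law as $X^{k+1}$. Put
\[
\Delta^k=(\Delta_x^k,\Delta_v^k)=\tilde X^{k+1}-X^k,\qquad e_k=\rms{\Delta_x^k-\Delta_v^k}.
\]
Part (a) below applies to this coupling the deterministic argument of \cite{SS} for consecutive Halpern iterates.

\begin{lemma}\label{lem:shift}
For $0\le k<K$ and $1\le k_1<K$:
\begin{enumerate}
\item[(a)] $\rms{\Delta^k}\le6\rho/(k+2)$.
\item[(b)] $\tau\sum_{t=k_1}^{K-1}e_t^2\le81\rho^2/k_1^2$.
\item[(c)] $\rms{v^{k+1}-v^k}\le\tau\pi_k+\frac{6\rho}{k+2}$ and $\rms{\Delta_v^{k+1}-\Delta_v^k}\le\tau e_k+\frac{18\rho}{(k+2)^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The steps that produce $\tilde X^{k+2}$ and $X^{k+1}$ use the same noise $\xi^k$. Before the noise and $J$ are applied, the two pairs differ by
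\[
\Gamma^k=(1-\beta_{k+1})W\Delta^k+(\beta_k-\beta_{k+1})W(X^k-X^0).
\]
Hence $\|\Delta^{k+1}\|\le\|\Gamma^k\|$, and $\Delta_v^{k+1}$ is the second component of $\Gamma^k$. Let $\ell_k=\rms{\Delta^k}$. By \eqref{eq:W} and Lemma~\ref{lem:lyap}(a),
\begin{equation}\label{eq:ell}
\ell_{k+1}\le\frac{k+1}{k+3}\sqrt{\ell_k^2-\tau e_k^2}+\frac{6\rho}{(k+2)(k+3)},\qquad\ell_0\le3\rho .
\end{equation}
Dropping $\tau e_k^2$, we get (a) by induction.

Squaring \eqref{eq:ell} and using (a) gives $\ell_{k+1}^2\le\ell_k^2-\tau e_k^2+90\rho^2/(k+2)^3$. Summing from $k_1$, we bound the left side of (b) by $36\rho^2/k_1^2+45\rho^2/k_1^2$.

The first bound in (c) follows from
\[
v^{k+1}-v^k=(1-\beta_k)\tau(x^k-v^k)+\beta_k(z^0-v^k).
\]
Similarly, $\Delta_v^{k+1}-\Delta_v^k$ is the sum of three vectors: $(1-\beta_{k+1})\tau(\Delta_x^k-\Delta_v^k)$, then $-\beta_{k+1}\Delta_v^k$, and the second component of $(\beta_k-\beta_{k+1})W(X^k-X^0)$. Their $L^2$ norms are at most $\tau e_k$, $12\rho/(k+2)^2$ and $6\rho/(k+2)^2$. \qed
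\end{proof}

Next we bound the error of the forecast \eqref{eq:forecast} on the sequence of means. Put $E_k=0$ for $k<2P$. For $k\ge2P$, with $n$, $H$ and $a$ as in \eqref{eq:forecast}, put
\[
E_k=Y_k-Y_a-\frac{k-a}H(Y_a-Y_{a-H}).
\]

\begin{lemma}\label{lem:forecast}
We have $\sum_{k<K}\|E_k\|^2\le C\delta^2\rho^2K/P^2$. Under Assumption~\ref{as:smooth} we also have
\[
\sum_{k<K}\|E_k\|^2\le C(\delta+\delta_2R_0)^2\rho^2\,\frac{K\log K}{P^3}.
\]
\end{lemma}
\begin{proof}
Fix a block $[n,2n)$ with $2P\le n\le K/2$ and an index $k$ in it. The window $I_a=[a-H,a+H)$ lies in $[n/2,2n)$. By the coupling,
\[
V_i:=Y_{i+1}-Y_i=\E\big[D_m(x^i+\Delta_x^i)-D_m(x^i)\big].
\]
By telescoping,
\begin{equation}\label{eq:E}
E_k=\frac1H\sum_{i=a}^{k-1}\ \sum_{l=a-H}^{a-1}(V_i-V_l).
\end{equation}
For $i\in I_a$, Lemma~\ref{lem:shift}(a) gives $\rms{\Delta_x^i}\le12\rho/n$, and so $\|V_i\|\le12\delta\rho/n$. Hence $\|E_k\|\le24\delta\rho H/n=24\delta\rho/P$. This proves the first claim.

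Under Assumption~\ref{as:smooth}, integrating the Jacobian along two parallel segments gives, for all $u,u',\Delta$,
\[
\|D_m(u+\Delta)-D_m(u)-D_m(u'+\Delta)+D_m(u')\|\le\delta_2\|u-u'\|\,\|\Delta\| .
\]
Let $l<i$ lie in $I_a$. In $V_i$ we replace $\Delta_x^i$ by $\Delta_x^l$, using Assumption~\ref{as:delta}. The last inequality and Cauchy--Schwarz then give
\begin{align*}
\|V_i-V_l\|&\le\delta\rms{\Delta_x^i-\Delta_x^l}+\delta_2\rms{x^i-x^l}\rms{\Delta_x^l}\\
&\le\frac{\hat\delta}n\Big(n\rms{\Delta_x^i-\Delta_x^l}+\rms{x^i-x^l}\Big),\qquad\hat\delta:=\delta+12\delta_2\rho .
\end{align*}
Put $q_t=\pi_t+ne_t$. Write $x^i-x^l=(x^i-v^i)+(v^i-v^l)+(v^l-x^l)$, and split $\Delta_x^i-\Delta_x^l$ in the same way. Applying Lemma~\ref{lem:shift}(c) over at most $2H$ steps, we obtain
\[
\|V_i-V_l\|\le\frac{\hat\delta}n\Big(q_i+q_l+\tau\sum_{t\in I_a}q_t+\frac{C\rho}P\Big).
\]
The sum in \eqref{eq:E} has at most $H^2$ terms, and $\tau H=n/K\le1$. By Cauchy--Schwarz,
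\[
\|E_k\|^2\le\sum_{i=a}^{a+H-1}\sum_{l=a-H}^{a-1}\|V_i-V_l\|^2\le\frac{C\hat\delta^2}{n^2}\Big(H\sum_{t\in I_a}q_t^2+\frac{H^2\rho^2}{P^2}\Big).
\]
Each window serves $H$ values of $k$, and each $t$ lies in at most two windows of the block. Lemmas~\ref{lem:lyap}(c) and \ref{lem:shift}(b) give $\sum_{t=n/2}^{2n-1}q_t^2\le C\rho^2/\tau$. Therefore
\[
\sum_{k=n}^{2n-1}\|E_k\|^2\le\frac{C\hat\delta^2\rho^2H^2}{n^2}\Big(\frac1\tau+\frac n{P^2}\Big)\le\frac{C\hat\delta^2\rho^2K}{P^3}.
\]
There are at most $\log_2K$ blocks, and $\hat\delta\le36(\delta+\delta_2R_0)$ because $\rho\le3R_0$. \qed
\end{proof}

We now return to the actual iterates $Z^k=(z^k,w^k)$. We write $u_j^k$ for the point $u_j$ of iteration $k$.

\begin{lemma}\label{lem:real}
For $k\le K$ we have $\rms{Z^k-X^k}\le\rho/K$. For $0\le j<T$ we have
\[
\sum_{k<K}4^j\,\E\|u_{j+1}^k-u_j^k\|^2\le C\rho^2\log K .
\]
\end{lemma}
\begin{proof}
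Fix $k$ and let $y^k=J(c^k+\xi^k)$. This point is the fixed point of the map $\Phi(u)=J_0(c^k+\xi^k-\eta D(u))$, which is a contraction with factor $1/4$.

Put $\lambda_j=2^j\rms{u_{j+1}-u_j}$. Subtracting two consecutive equations \eqref{eq:inner} gives $\lambda_j\le\lambda_{j-1}/2+\frac54\nu$ for $j\ge1$. Hence $\lambda_j\le\lambda_0+\frac52\nu$. Next,
\[
\|u_1-y^k\|\le\tfrac14\|z^k-y^k\|+\tfrac54\|\xi^k-\xi_0^k\|,
\]
so $\lambda_0\le\frac54(\rms{y^k-z^k}+\nu)$. Thus
\begin{equation}\label{eq:lambda}
\lambda_j\le\tfrac54\big(\rms{y^k-z^k}+3\nu\big),\qquad0\le j<T .
\end{equation}
Since $u_T=\Phi(u_{T-1})$, we have $\|u_T-y^k\|\le\frac13\|u_T-u_{T-1}\|$. With \eqref{eq:lambda} this gives
\[
\rms{z^{k+1}-y^k}\le2^{-T}\big(\rms{y^k-z^k}+3\nu\big).
\]

Let $\theta_k=\rms{Z^k-X^k}$, so that $\theta_0=0$. The pair $(y^k,w^{k+1})$ is the result of step \eqref{eq:ideal} applied to $Z^k$. It is therefore within $\theta_k$ of $X^{k+1}$ in $L^2$, and
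\begin{equation}\label{eq:yz}
\rms{y^k-z^k}\le\rms{x^{k+1}-x^k}+2\theta_k .
\end{equation}
As long as $\theta_k\le\rho$, Lemma~\ref{lem:lyap}(a) and $\nu\le\rho$ give $\theta_{k+1}\le\theta_k+2^{-T}\cdot8\rho=\theta_k+\rho/K^2$. By induction, $\theta_k\le\rho/K$ for $k\le K$.

The second claim follows from \eqref{eq:lambda}, \eqref{eq:yz}, Lemma~\ref{lem:lyap}(d) and $K\nu^2\le\rho^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
An epoch has $KT=O(K\log K)$ rounds.

\emph{Convergence.} By Lemmas~\ref{lem:lyap}(b) and \ref{lem:real}, the average formed at the end of an epoch is within $\rho/4+\rho/K\le\rho/\sqrt8$ of $z^*$ in $L^2$. The projection does not increase the distance to $z^*$. Removing the conditioning, we get
\[
\E\|z_{(s+1)}-z^*\|^2\le\tfrac18\big(\E\|z_{(s)}-z^*\|^2+4^{-s}R_0^2\big).
\]
By induction, $\E\|z_{(s)}-z^*\|^2\le4^{-s}R_0^2$. In particular, $\E\rho^2\le2R^2$ in every epoch.

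It remains to bound the expected upload of device $m$ in one epoch. We use Lemma~\ref{lem:code} and the identity
\begin{equation}\label{eq:sigma}
\frac1{\sigma_0^2}=\frac{2\cdot10^4\,d}{M\mu^2KR^2}.
\end{equation}

\emph{Line~\ref{ln:check}.} After every checkpoint, $\|h_m^k-D_m(z^k)\|\le\mu R$. The first message of the run is $\round_{\mu R_0}(D_m(z_{(0)}))$, which has the stated length.

At any later checkpoint, the rounded vector has norm at most $\delta\|z^k-z'\|+2\mu R$. Here $z'$ is the iterate at the previous checkpoint, possibly from the previous epoch. By Lemmas~\ref{lem:lyap}(a) and \ref{lem:real} and the bound on $\E\rho^2$, both points are within $CR$ of $z^*$ in expectation. By concavity of the logarithm, the expected length of the message is $O(d\log(2+\delta/\mu))$. The checkpoints of an epoch therefore cost $O(dP\log^2K)$ bits.

\emph{Line~\ref{ln:main}.} In $D_m(z^k)-p_m^k$ we make three replacements. We first replace each stored value $h_m^i$ by $D_m(z^i)$, then each $z^i$ by $x^i$, and then each $D_m(x^i)$ by $Y_i$. The result is $E_k$. The absolute values of the coefficients in the forecast sum to at most three. Conditionally on the past epochs, Lemmas~\ref{lem:real} and \ref{lem:var} thus give
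\[
\rms{D_m(z^k)-p_m^k}\le3\mu R+\frac{4\delta\rho}K+\frac{4\delta_FR}{\sqrt d}+\|E_k\| .
\]
We square, sum over $k$ and apply Lemma~\ref{lem:forecast}. We then use $\E\rho^2\le2R^2$ and \eqref{eq:sigma}. The expected cost of this line is at most
\[
C\left[K+\frac dM+\frac{d\chi^2}{K^2}+\frac{\delta_F^2}{M\mu^2}+d\min\left\{\frac{\chi^2}{P^2},\frac{\chi_2^2\log K}{P^3}\right\}\right].
\]

\emph{Line~\ref{ln:inner}.} By Assumption~\ref{as:delta}, Lemma~\ref{lem:real} and \eqref{eq:sigma}, the expected cost is at most
\[
C\sum_{j=1}^{T-1}\sum_{k<K}\left(1+\frac{4^j\delta^2\,\E\|u_j^k-u_{j-1}^k\|^2}{\sigma_0^2}\right)\le CT\left(K+\frac{d\chi^2\log K}K\right).
\]

Adding the three bounds and summing over the $S$ epochs proves the theorem. \qed
\end{proof}

\end{document}
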